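# GROUP FAIRNESS UNDER COVARIATE SHIFT: SECOND-ORDER ROBUSTNESS AND POST-PROCESSING BY ERASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing general bounds on fairness violation under distribution shift grow linearly with the shift. We determine when this can be avoided under *covariate shift*, a change in the distribution of the non-sensitive features that leaves the conditional distribution of group and label fixed. For statistical parity and equal opportunity, with known and positive group probabilities, we give a closed-form randomized attribute-aware rule whose violation is $O(\varepsilon^2)$ under every covariate shift of size $\varepsilon$. Its violation is exactly zero under every covariate shift, however large, that preserves the proportions of the groups being compared. Every classifier with worst-case violation $o(\varepsilon)$ has this form. Under nondegeneracy conditions, attribute-blind or deterministic classifiers that beat the best constant by a fixed margin have worst-case violation $\Omega(\varepsilon)$.

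For every criterion that equalizes conditional output rates, we show that the optimal robust risk has at most three phases as the tolerance and shift vanish, separated at tolerances of order $\varepsilon$ and $\varepsilon^2$. For almost every distribution on a large enough finite domain, we list the criteria that admit nontrivial second-order classifiers. Equalized odds is not among them. Finally, in a two-group statistical parity model with unknown $\beta$-Hölder group probabilities on $[0,1]^d$, the minimax violation at nontrivial accuracy is of order $n^{-1/2}+\varepsilon n^{-\beta/(2\beta+d)}+\varepsilon^2$.

## 1 INTRODUCTION

A classifier that passes a fairness audit in one population often fails it in another (Ding et al., 2021). Several works bound the damage by a quantity linear in the size of the shift (Wang et al., 2020; Chen et al., 2022). Our starting point is Anonymous (n.d.), who split this bound into a covariate term and a concept term, and learn robust classifiers by repeatedly searching for a worst-case shift. Their iteration bound is exponential in the sample size, and their robust classifiers give up about 4 to 13 points of accuracy. They also suggest that attribute awareness benefits robustness, because it improves their excess risk bound. Their bound on fairness violation, however, is the same with or without it.

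This leaves a basic question open: *must an accurate classifier lose fairness in proportion to the shift?* One might expect so, since reweighting the inputs moves the output rate of any nonconstant classifier at first order. But fairness constrains only differences of rates. We show that a classifier that sees the group can make the first-order movements identical across groups, for all covariate shifts at once. It does so by ignoring the features with a probability that is larger for individuals who are typical of their group. We call this *erasure*.

**Example 1.** Let $X=(X_1,X_2)$ be two uniform bits, let $Y=X_1$, and let the binary group $A$ equal $X_2$ with probability $0.6$ given $X$. Consider all covariate shifts that keep the groups equal in size, that is, keep $X_2$ uniform. If $X$ becomes uniform on $\{(x,0),(x',1)\}$, an attribute-blind classifier with acceptance probability $h$ violates statistical parity by $0.2\,|h(x,0)-h(x',1)|$. So it must be constant to remain fair, and its source accuracy is 50%. Now predict $X_1$, except that when $A=X_2$, toss a fair coin instead with probability $1/3$. This rule is 90% accurate, and by Theorem 4.1 it is exactly fair under all of these shifts.

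**Our Contributions.**

- In Section 3, we characterize the worst-case violation of any classifier under bounded density ratios, up to absolute constants. We deduce the three phases of the optimal robust risk, which are the same for the usual divergences. For generic distributions on finite domains, we determine which criteria admit second-order classifiers beyond the fully invariant ones.
- In Section 4, we identify the second-order classifiers for statistical parity and equal opportunity, assuming positive group probabilities. They are the centered erasure rules, and the best one has a closed form. Under nondegeneracy conditions, with covariate shift $\varepsilon$ and concept shift $\zeta\le\varepsilon$, the tolerance needed for nontrivial accuracy is of order $\varepsilon^2+\zeta$. It is at least of order $\varepsilon$ if either awareness or randomization is removed.
- In Section 5, we learn erasure rules from samples and prove a matching lower bound in a Hölder model. When $\beta\ge d/2$, the no-shift rate $n^{-1/2}$ survives shifts as large as $n^{-1/4}$.

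The improvement is specific to shifts that act on the non-sensitive features. It also requires using the sensitive attribute at prediction time, which some applications forbid. Our results are theoretical, and we report no experiments.

## 2 PRELIMINARIES

The source distribution $p$ is over non-sensitive features $X\in\mathcal X$, a group $A\in\mathcal A=\{0,\dots,G-1\}$, a label $Y\in\mathcal Y=\{0,\dots,K-1\}$, and a finite-valued variable $Z\in\mathcal Z$ used by the fairness criterion. We assume $G,K\ge2$.

An *aware* classifier is a measurable map $h:\mathcal X\times\mathcal A\to\Delta(\mathcal Y)$, where $h_k$ is the probability of predicting class $k$. It is *blind* if it ignores its second argument, and *deterministic* if its values are vertices of the simplex. For a loss $\ell$ with values in $[0,1]$, let $r_k(x,a)=\mathbb E[\ell(Y,k)\mid x,a]$. The risk and the *gain* over the best constant classifier are
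$$R_p(h)=\mathbb E[r^\top h],\qquad \Gamma(h)=\min_k\mathbb E[r_k]-R_p(h).$$
Expectations are under $p$ unless marked. We write $\|\cdot\|$ for the $L^1(p)$ norm and $|\cdot|_1,|\cdot|_\infty$ for vector norms.

### 2.1 Fairness Criteria

As in Anonymous (n.d.), a criterion is a nonempty set $\mathcal C\subseteq\mathcal Y\times\mathcal Z$, with violation
$$V_q(h)=\max_{(k,z)\in\mathcal C,\ a,b\in\mathcal A}\big|\mathbb E_q[h_k\mid A=a,Z=z]-\mathbb E_q[h_k\mid A=b,Z=z]\big|.$$

- **Statistical Parity** (SP). $Z$ is constant and every class is constrained.
- **Equal Opportunity** (EOpp; Hardt et al., 2016). $K=2$, $Z=Y$ and $\mathcal C=\{(1,1)\}$.
- **Equalized Odds** (EO; Hardt et al., 2016). $Z=Y$ and $\mathcal C=\mathcal Y\times\mathcal Y$.

We consider only distributions that give positive mass to the events being conditioned on. Their source masses are $\pi_{az}=p(A=a,Z=z)$, and the smallest is $\pi_{\min}$.

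### 2.2 Shifts and Uncertainty Sets

Given a random variable $S$, an *$S$-shift* is a distribution $\mathrm dq=w(S)\,\mathrm dp$. Covariate shift is the case $S=X$, prior shift is $S=(A,Z)$, and $S=(X,A,Z)$ also allows concept shift.

Let $\mathcal B_\varepsilon$ be the set of $S$-shifts with $|w-1|\le\varepsilon$, and $\mathcal T_\varepsilon$ the set with $D_{\rm TV}(p,q)\le\varepsilon$. A family $\mathcal Q_\varepsilon$ is *regular* if $\mathcal B_{c\varepsilon}\subseteq\mathcal Q_\varepsilon\subseteq\mathcal T_{\varepsilon/c}$ for some $c>0$ and all small $\varepsilon$. Balls of $S$-shifts of radius $\varepsilon^2$ in $\chi^2$, squared Hellinger, or either direction of KL divergence are regular. The robust fair classification problem is
$$\mathrm{OPT}(\alpha,\varepsilon)=\inf\{R_p(h):\ h\in\mathcal H,\ V_q(h)\le\alpha\ \text{ for all }q\in\mathcal Q_\varepsilon\},$$
where $\mathcal H$ is the set of all aware classifiers or the set of all blind ones.

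## 3 ORDERS OF ROBUSTNESS OF FAIR CLASSIFIERS

Sections 3.1 and 3.2 apply to every distribution, criterion and variable $S$.

### 3.1 Worst-Case Fairness Violation

For $(k,z)\in\mathcal C$, define
$$\mu_a^{kz}=\mathbb E[h_k\mid a,z],\qquad \omega_{az}=\frac{p(a,z\mid S)}{\pi_{az}},\qquad g_a^{kz}=\frac{\mathbb E[(h_k-\mu_a^{kz})\mathbb 1\{A=a,Z=z\}\mid S]}{\pi_{az}}.$$
The function $g_a^{kz}$ is the derivative of the rate of group $a$ with respect to the weights $w$. Taking maxima over $(k,z)\in\mathcal C$ and $a,b\in\mathcal A$, define three seminorms of $h$:
$$N_0=V_p(h),\qquad N_1=\max\|g_a^{kz}-g_b^{kz}\|,\qquad N_2=\max\|g_b^{kz}\|\,\|\omega_{az}-\omega_{bz}\|.$$

**Theorem 3.1.** *Let $W_\varepsilon(h)=\sup_{q\in\mathcal B_\varepsilon}V_q(h)$. For every classifier $h$ and $\varepsilon\in[0,1/2]$,*
$$\tfrac1{145}\,(N_0+\varepsilon N_1+\varepsilon^2N_2)\ \le\ W_\varepsilon(h)\ \le\ 4\,(N_0+\varepsilon N_1+\varepsilon^2N_2).$$

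Bounding each group separately would give the first-order term $\|g_a\|+\|g_b\|$. The correct term is $\|g_a-g_b\|$, which can vanish even when every group's rate is sensitive to the shift.

### 3.2 Optimal Robust Risk

Within $\mathcal H$, define
$$\mathcal H_1=\{N_0=0\},\qquad\mathcal H_2=\{N_0=N_1=0\},\qquad\mathcal H_\infty=\{N_0=N_1=N_2=0\},$$
and let $R_j=\min_{h\in\mathcal H_j}R_p(h)$. Thus $R_1$ is the usual optimal risk under exact fairness. By Theorem 3.1, $\mathcal H_2$ consists of the classifiers with $W_\varepsilon=o(\varepsilon)$, and these all have $W_\varepsilon=O(\varepsilon^2)$. We call them *second-order*. There is no separate third order.

**Theorem 3.2.** *Every $h\in\mathcal H_\infty$ is exactly fair under all $S$-shifts. For every regular family, as $\alpha,\varepsilon\to0$,*
$$\mathrm{OPT}(\alpha,\varepsilon)\ \longrightarrow\ \begin{cases}R_1&\text{if }\alpha/\varepsilon\to\infty,\\ R_2&\text{if }\alpha/\varepsilon\to0\text{ and }\alpha/\varepsilon^2\to\infty,\\ R_\infty&\text{if }\alpha/\varepsilon^2\to0.\end{cases}$$

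### 3.3 Criteria With Second-Order Classifiers

If $S$ determines $A$, then $g_a$ and $g_b$ have disjoint supports and $\mathcal H_2=\mathcal H_\infty$. This is the situation when awareness is modeled by adding $A$ to the shifting features, as in Anonymous (n.d.). That convention strengthens the classifier and the adversary together. From now on we fix $S=X$ and vary only the classifier.

Call a class $k$ *free* if it appears in no pair of $\mathcal C$, and *single* if it appears in exactly one pair $(k,z_k)$.

**Theorem 3.3.** *Let $G+2\le|\mathcal X|<\infty$. For Lebesgue-almost every $p_{X,A,Z}$, the set $\mathcal H_\infty$ consists of the classifiers whose non-free coordinates are constant. For blind classifiers, $\mathcal H_2=\mathcal H_\infty$. For aware classifiers, $\mathcal H_2\ne\mathcal H_\infty$ if and only if at least one of the following holds:*

*(a) some class is free and some class is single;*

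*(b) two single classes have the same event $z_k$;*

*(c) more than $G$ classes are single.*

EOpp satisfies (a) and SP satisfies (b). Multi-class parity of true positive rates, $\mathcal C=\{(k,k):k\in\mathcal Y\}$, qualifies exactly when there are more classes than groups. EO satisfies none of the conditions, so its only second-order classifiers are generically constant. EO also fails in a natural non-generic case, on any domain.

**Proposition 3.4.** *Suppose that $p(a,y\mid x)>0$ always, that $Y\perp A\mid X$, and that $A$ is not independent of $X$. Under EO, every aware $h\in\mathcal H_2$ predicts independently of $Y$, so $\Gamma(h)\le0$.*

## 4 ROBUST FAIR CLASSIFIERS VIA ERASURE

We now treat SP and EOpp together. Let $F$ be the sure event for SP and the event $\{Y=1\}$ for EOpp. Write $e_a(x)=p(A=a,F\mid x)$ and $\pi_a=p(A=a,F)$. Throughout Sections 4 and 5, **we assume $e_a(x)>0$ for all $a$ and $x$**. Put
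$$\omega_a(x)=\frac{e_a(x)}{\pi_a},\qquad m(x)=\min_a\omega_a(x),\qquad\theta(x,a)=\frac{m(x)}{\omega_a(x)},\qquad\kappa=\mathbb E[m].$$
Since $\omega_a$ is the density of $p_{X\mid a,F}$ with respect to $p_X$, the number $\kappa$ is the mass that these distributions share.

Given a blind classifier $f$ and $\nu\in\Delta(\mathcal Y)$, the *erasure rule* is
$$h_{f,\nu}(x,a)=\theta(x,a)f(x)+(1-\theta(x,a))\,\nu.$$
The *centered* rule $h_f$ uses $\nu_f=\mathbb E[mf]/\kappa$. It keeps $x$ with probability $\theta$, otherwise replaces it by a fresh draw from $m\,p_X/\kappa$, and then applies $f$. No fairness is required of $f$.

### 4.1 Fairness Violation

Let $\mathcal Q_{\varepsilon,\zeta}$ contain all $q$ with covariate shift $D_{\rm TV}(p_X,q_X)\le\varepsilon$ and concept shift $\mathbb E_{X\sim q_X}D_{\rm TV}(p_{A,Z\mid X},q_{A,Z\mid X})\le\zeta$.

**Theorem 4.1.** *If $q_{A,Z\mid X}=p_{A,Z\mid X}$, with $q_X$ arbitrary, then*
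$$V_q(h_{f,\nu})=\big|\mathbb E_q[m(f-\nu)]\big|_\infty\cdot\max_{a,b}\left|\frac{\pi_a}{q(a,F)}-\frac{\pi_b}{q(b,F)}\right|.\tag{1}$$
*In particular, $V_q(h_{f,\nu})=0$ if this covariate shift preserves proportions, meaning $q_{A\mid F}=p_{A\mid F}$. Moreover, for $\varepsilon,\zeta<\pi_{\min}/2$ and every $q\in\mathcal Q_{\varepsilon,\zeta}$,*
$$V_q(h_f)\le\frac4{\pi_{\min}}\left(\frac{\varepsilon^2}{p(F)}+\zeta\right).\tag{2}$$

For a centered rule, both factors in (1) vanish at $q=p$. The violation is thus bounded by the product of the covariate shift and the change in group proportions that it causes.

Identity (1) holds with any positive numbers in place of $\pi_a$ in the construction. If the target proportions are known, say from a census, using them gives exact fairness under every covariate shift consistent with them.

### 4.2 Optimality and Risk

Erasure is the only way to obtain these guarantees, in the following sense.

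**Theorem 4.2.** *The following hold for aware classifiers, up to null sets.*

*(i) $\mathcal H_2$ is the set of centered erasure rules. Its optimal member is $h_{f^*}$, where $f^*(x)$ picks a smallest coordinate of*
$$\bar r(x)=\mathbb E[\theta r\mid X=x]+\frac{m(x)}\kappa\,\mathbb E[(1-\theta)r].$$
*Hence $R_2=\mathbb E[\min_k\bar r_k(X)]$.*

*(ii) Suppose $\operatorname{ess\,sup}_xp(A=a\mid F,x)=1$ for every $a$. Then $h$ is exactly fair under all proportion-preserving $X$-shifts if and only if it is an erasure rule.*

By Theorem 3.2, the single classifier $h_{f^*}$ is asymptotically optimal throughout $\varepsilon^2\ll\alpha\ll\varepsilon$, for every regular family. It involves no search over shifts and no linear program. Its gain is $\min_k\mathbb E\bar r_k-\mathbb E\min_k\bar r_k$, which is positive unless one class minimizes $\bar r$ almost surely.

The next result is non-asymptotic. Let $\operatorname{gap}(x)=\max_a\omega_a(x)-\min_a\omega_a(x)$.

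**Theorem 4.3.** *Suppose that $A$ and $X$ are dependent given $F$, and that $p(F\mid X,A)$ is bounded away from zero (automatic for SP). Let $0\le\zeta\le\varepsilon$ and $0<\varepsilon<\pi_{\min}/2$. Let $\Gamma^*$ be the supremum of the gain subject to $V_q\le\alpha$ on $\mathcal Q_{\varepsilon,\zeta}$. There are $c,C>0$, depending only on $p$, such that:*

*(i) over randomized aware classifiers,*
$$c\,\Gamma(h_{f^*})\min\Big\{1,\frac\alpha{\varepsilon^2+\zeta}\Big\}\ \le\ \Gamma^*\ \le\ \frac{C\alpha}{\varepsilon^2+\zeta};$$

*(ii) over deterministic aware classifiers, $\Gamma^*\le C\alpha/\varepsilon$;*

*(iii) over randomized blind classifiers, $\Gamma^*\le p(\operatorname{gap}(X)<t)+C\alpha/(t\varepsilon)$ for every $t>0$.*

Suppose also that $\operatorname{gap}(X)>0$ almost surely and $\varepsilon^2+\zeta\ll\alpha\ll\varepsilon$. Then blind and deterministic classifiers lose all their gain, while $h_{f^*}$ remains feasible by (2).

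Erasure does cost accuracy. For two equal groups, however, its worst-case cost is no more than that of ordinary fairness on a known target.

**Corollary 4.4.** *Consider SP with two equal groups, $K=2$ and the 0-1 loss. Let $f$ be the Bayes classifier based on $X$ and let $\nu$ be uniform. On every proportion-preserving covariate shift $q$ (with $p_{A,Y\mid X}$ fixed), $h_{f,\nu}$ is exactly fair and*
$$R_q(h_{f,\nu})-R_q(f)\le\tfrac12D_{\rm TV}(q_{X\mid0},q_{X\mid1}).$$
*For each such $q_{X,A}$, there is a labeling under which every aware classifier that is exactly fair on $q$ alone has at least this excess risk.*

## 5 LEARNING ERASURE RULES FROM SAMPLES

In practice $\theta$ is replaced by an estimate $\hat\theta$. Its error would cause a violation even without shift, so Algorithm 1 ends by equalizing the empirical rates.

**Algorithm 1** Post-Processing by Erasure

**Require:** A blind classifier $f$, a function $\hat\theta$ with values in $[0,1]$, and fresh independent samples $x_{a,1},\dots,x_{a,n}\sim p_{X\mid a,F}$ for each $a$.

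1. $\hat t_a\leftarrow\frac1n\sum_i\hat\theta(x_{a,i},a)f(x_{a,i})$ for each $a$.
2. $\hat\nu\leftarrow\hat t_0/|\hat t_0|_1$, or any distribution if $\hat t_0=0$.
3. $\tilde h\leftarrow\hat\theta f+(1-\hat\theta)\hat\nu$ and $\hat\mu_a\leftarrow\hat t_a+(1-|\hat t_a|_1)\hat\nu$.
4. $M\leftarrow$ the coordinate-wise maximum of the vectors $\hat\mu_a$.
5. **return** $\hat h(x,a)=(\tilde h(x,a)+M-\hat\mu_a)/|M|_1$.

**Theorem 5.1.** *Let $\delta=\|\hat\theta-\theta\|$. For all $\varepsilon\in[0,1/2]$, in expectation over the samples,*
$$\mathbb E\,W_\varepsilon(\hat h)\le C(n^{-1/2}+\varepsilon\delta+\varepsilon^2),\qquad\mathbb E\,|R_p(\hat h)-R_p(h_f)|\le C(n^{-1/2}+\delta),$$
*where $C$ depends only on $G$, $K$ and lower bounds on $\kappa$ and $\pi_{\min}$.*

The algorithm does not need to know $\varepsilon$. To show that all three terms are necessary, consider SP with $G=K=2$ and the 0-1 loss. Let $\mathcal P$ be the set of distributions in which:

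- $X$ is uniform on $[0,1]^d$ and $p(Y=1\mid x,a)=x_1$;
- $e(x)=p(A=1\mid x)$ lies in $[1/4,3/4]$;
- $e-1/2$ lies in a fixed Hölder ball, centered at zero, of smoothness $\beta>0$.

Call a learner *useful* if, from $n$ independent samples, it achieves $\mathbb E\,\Gamma(\hat h)\ge1/40$ for every $p\in\mathcal P$.

**Theorem 5.2.** *For all large $n$ and all $\varepsilon\in[0,1/2]$, with constants depending only on $\mathcal P$,*
$$\inf_{\text{useful }\hat h}\ \sup_{p\in\mathcal P}\ \mathbb E\,W_\varepsilon(\hat h)\ \asymp\ n^{-1/2}+\varepsilon\,n^{-\beta/(2\beta+d)}+\varepsilon^2.$$
*If the learner must output blind classifiers, or must output deterministic ones, the left side is $\Omega(\varepsilon)$.*

## REFERENCES

S. Agarwal, A. Deshpande, R. Rajaraman, and R. Sundaram. Optimal fair learning robust to adversarial distribution shift. *ICML*, 2025.

Anonymous. Group fairness under distribution shifts: Analysis and robust post-processing. Manuscript under review, n.d.

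A. Asiaee and K. Aryan. Fairness under group-conditional prior probability shift: Invariance, drift, and target-aware post-processing. arXiv:2602.05144, 2026.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

Y. Chen, R. Raab, J. Wang, and Y. Liu. Fairness transferability subject to bounded distribution shift. *NeurIPS*, 2022.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

F. Ding, M. Hardt, J. Miller, and L. Schmidt. Retiring Adult: New datasets for fair machine learning. *NeurIPS*, 2021.

P. Gordaliza, E. del Barrio, F. Gamboa, and J.-M. Loubes. Obtaining fairness using optimal transport theory. *ICML*, 2019.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

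X. Hou and L. Zhang. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

A. Kichutkin and A. Marx. Causal fairness under distribution shifts: Invariance classes. arXiv:2612.18836, 2026.

H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 2016.

L. Li and T. Greene. A weighting analogue to pair matching in propensity score analysis. *International Journal of Biostatistics*, 2013.

T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

Z. Lipton, J. McAuley, and A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.

D. Mandal, S. Deng, S. Jana, J. M. Wing, and D. Hsu. Ensuring fairness beyond the training data. *NeurIPS*, 2020.

G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

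J. H. Rudoler, A. Asemota, and G. Hooker. Targeted learning for inference on data fairness. arXiv:2502.04309, 2025.

H. Singh, R. Singh, V. Mhasawade, and R. Chunara. Fairness violations and mitigation under covariate shift. *FAccT*, 2021.

G. Taturyan, C. Laclau, and S. Clémençon. A comprehensive view of fairness through distributional stability. arXiv:2609.37061, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta, and M. I. Jordan. Robust optimization for fairness with noisy protected groups. *NeurIPS*, 2020.

H. Zhao and G. J. Gordon. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.

## A RELATED WORK

**Fairness Under Shift.** Wang et al. (2020), Chen et al. (2022) and Anonymous (n.d.) bound the movement of each group's rate separately, which cannot detect the cancellation used here. Mandal et al. (2020) and Anonymous (n.d.) solve robust problems by iterative search over reweightings. Lipton et al. (2018), Hou & Zhang (2024) and Agarwal et al. (2025) establish benefits of awareness or randomization for accuracy and its stability. Our separation concerns the violation itself.

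Exact invariance is known under other structural assumptions. Singh et al. (2021) select features using a causal graph. Taturyan et al. (2026) study changes in group composition. Asiaee & Aryan (2026) show that EO is invariant under group-conditional prior shift while SP is not, the reverse of the ordering we find for covariate shift. For linear predictors under a causal criterion, Kichutkin & Marx (2026) find that the violation is either always zero or linear in the shift of a mediator effect.

**Sources of the Techniques.** Erasure is based on the classical maximal coupling (Lindvall, 1992), and for SP with two equal groups $\theta$ is the matching weight of Li & Greene (2013). Obtaining parity on a fixed distribution by coupling the groups is established practice (Gordaliza et al., 2019), and Pleiss et al. (2017) withhold predictions at random. To our knowledge, the behavior of this coupling under covariate shift, and its uniqueness, have not been observed.

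First-order expansions of worst-case values are standard in robust optimization (Lam, 2016). A vanishing derivative with a product remainder is the principle behind doubly robust estimation (Chernozhukov et al., 2018), which Rudoler et al. (2025) apply to estimating disparity. We impose that principle on the decision rule.

## B PROOFS FOR SECTION 3

Fix $(k,z)\in\mathcal C$ and groups $a,b$, and drop the indices $k,z$. For an $S$-shift with weight $1+u$, let $\gamma_a=\mathbb E[ug_a]$ and $\eta_a=\mathbb E[u\omega_a]$. Both are linear in $u$. Since $\mathbb Eg_a=0$ and $\mathbb E\omega_a=1$,
$$q(a,z)=\pi_{az}(1+\eta_a),\qquad\mathbb E_q[h_k\mid a,z]=\mu_a+\frac{\gamma_a}{1+\eta_a}.$$
The signed disparity $D(u)$ between $a$ and $b$ therefore satisfies
$$D(u)-D(0)=\frac{\gamma_a-\gamma_b}{1+\eta_a}+\frac{\gamma_b(\eta_b-\eta_a)}{(1+\eta_a)(1+\eta_b)}.\tag{3}$$

*Proof of Theorem 3.1.* Assume $\varepsilon>0$, as the other case is trivial. Let $U=\{u(S):\mathbb Eu=0,\ |u|\le\varepsilon\}$, a symmetric convex set. On $U$ we have $|\eta_a|,|\eta_b|\le1/2$. So (3) gives $|D(u)|\le N_0+2\varepsilon N_1+4\varepsilon^2N_2$, which proves the upper bound.

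For the lower bound write $W=W_\varepsilon(h)$. Taking $u=0$ gives $N_0\le W$. Clearing denominators in (3) gives
$$|(\gamma_a-\gamma_b)+(\gamma_a\eta_b-\gamma_b\eta_a)|\le2W\cdot\tfrac94\qquad\text{on }U.$$
The first bracket is odd in $u$ and the second is even, so each is at most $9W/2$ in absolute value. Since $\gamma_b(\eta_b-\eta_a)=(\gamma_a\eta_b-\gamma_b\eta_a)-(\gamma_a-\gamma_b)\eta_b$, we obtain
$$|\gamma_a-\gamma_b|\le\tfrac92W,\qquad|\gamma_b(\eta_b-\eta_a)|\le\tfrac{27}4W\qquad\text{on }U.\tag{4}$$

For a mean-zero function $\psi(S)$, the function $u_\psi=\varepsilon(\mathbb 1\{\psi>0\}-p(\psi>0))$ lies in $U$ and has $\mathbb E[u_\psi\psi]=\varepsilon\|\psi\|/2$. Taking $\psi=g_a-g_b$ in (4) gives $\varepsilon N_1\le9W$.

Now let $\psi_1=g_b$ and $\psi_2=\omega_b-\omega_a$, which we may assume are nonzero. Put $u_i=u_{\psi_i}$ and $L_i(u)=2\mathbb E[u\psi_i]/(\varepsilon\|\psi_i\|)$, so that $L_i(u_i)=1$. Let $t=\sup_U|L_1L_2|$. Then $|L_2(u_1)|,|L_1(u_2)|\le t$, and
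$$2t\ge(L_1L_2)\Big(\frac{u_1+u_2}2\Big)-(L_1L_2)\Big(\frac{u_1-u_2}2\Big)=\frac{1+L_1(u_2)L_2(u_1)}2\ge\frac{1-t^2}2.$$
Hence $t\ge1/5$. By (4), $\varepsilon^2\|\psi_1\|\|\psi_2\|/20\le27W/4$, so $\varepsilon^2N_2\le135W$. Adding the three bounds completes the proof. ∎

*Proof of Theorem 3.2.* If $h\in\mathcal H_\infty$, then $D(0)=0$, $g_a=g_b$, and either $g_b=0$ or $\omega_a=\omega_b$. By (3), $D(u)=0$ for every $S$-shift.

On $\mathcal T_\varepsilon$ we have $|\gamma_a|,|\eta_a|\le\varepsilon/\pi_{\min}$, because $\pi_{az}\gamma_a$ and $\pi_{az}\eta_a$ are changes in the expectations of functions with oscillation at most one. By (3), a member of $\mathcal H_j$ has violation $O(\varepsilon^j)$ on $\mathcal Q_\varepsilon$ for $j=1,2$. So in the regime assigned to $R_j$, every member of $\mathcal H_j$ is eventually feasible, and $\limsup\mathrm{OPT}\le R_j$.

The set $\mathcal H$ is closed, bounded and convex in $L^2(p)^K$, hence weakly sequentially compact. The risk is weakly continuous. Each $N_i$ is a continuous seminorm, hence weakly lower semicontinuous. In particular, the minima $R_j$ are attained.

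Take a sequence in the regime along which $\mathrm{OPT}$ tends to its lower limit, and feasible $h_n$ with risk within $o(1)$ of $\mathrm{OPT}$. Regularity and Theorem 3.1 give $N_i(h_n)=O(\alpha_n/\varepsilon_n^i)$ for $i=0,1,2$. Thus the seminorms defining $\mathcal H_j$ tend to zero. Any weak limit point of $h_n$ lies in $\mathcal H_j$, so $\liminf\mathrm{OPT}\ge R_j$. ∎

*Proof of Theorem 3.3.* Write $P_{az}(x)=p(x\mid a,z)$. For almost every $p$, these numbers are positive and $P_{az}(x)\ne P_{bz}(x)$ whenever $a\ne b$. Setting $\phi=p_Xg$, we see that $h\in\mathcal H_2$ exactly when, for every $(k,z)\in\mathcal C$, there are $\mu$ and $\phi$ with
$$h_k(x,a)=\mu+\frac{\phi(x)}{P_{az}(x)}\quad\text{for all }x,a,\qquad\sum_x\phi(x)=0.\tag{5}$$
Such an $h$ lies in $\mathcal H_\infty$ exactly when every $\phi$ is zero, which gives the first claim. If $h$ is blind, comparing two groups in (5) forces $\phi=0$, which gives the second.

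*Sufficiency.* We perturb the uniform classifier using small functions $\phi$ with zero sum. In case (a), perturb the single class by any nonzero $\phi$ and let the free class absorb the change. In case (b), use $\phi$ and $-\phi$ on the two classes. In case (c), take $G+1$ single classes and require
$$\sum_k\frac{\phi_k(x)}{P_{az_k}(x)}=0\ \text{ for all }x,a,\qquad\sum_x\phi_k(x)=0\ \text{ for all }k.$$
These are $G|\mathcal X|+G+1$ equations in $(G+1)|\mathcal X|$ unknowns. A nonzero solution exists because $|\mathcal X|>G+1$.

*Necessity.* Consider a homogeneous linear system whose coefficients are rational in $(P_{az})$. The dimension of its solution space takes its minimum almost everywhere, because a minor that is nonzero somewhere is nonzero almost everywhere. It therefore suffices to examine one choice of $(P_{az})$ for each system below. Fix positive distributions $P,P'$ with $P(x)\ne P'(x)$ for all $x$.

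First suppose a class has two events $z\ne z'$. Then (5) gives the system
$$\mu+\phi/P_{az}=\mu'+\phi'/P_{az'},\qquad\textstyle\sum_x\phi=\sum_x\phi'=0.$$
It always has the solutions $\mu=\mu'$, $\phi=\phi'=0$. Choose $P_{az}=P$ for all $a$, $P_{0z'}=P$ and $P_{1z'}=P'$. Comparing $a=0$ with $a=1$ gives $\phi'=0$. Then $\phi=(\mu'-\mu)P$, and the zero sum forces $\mu=\mu'$. So for almost every $p$, each class with at least two events has a constant coordinate.

Now suppose (a)–(c) all fail. If no class is single, we are done. Otherwise no class is free, and there are $s\le G$ single classes with distinct events. Number them $0,\dots,s-1$. The other coordinates are constant and all coordinates sum to one, so for some scalar $c$,
$$\sum_{k<s}\frac{\phi_k(x)}{P_{az_k}(x)}=c\ \text{ for all }x,a,\qquad\sum_x\phi_k(x)=0.$$
Choose $P_{az_k}=P$ if $a=k$ and $P'$ otherwise. Put $\phi_k=0$ for $s\le k<G$. The equations become $(1/P-1/P')\phi_a+\sum_k\phi_k/P'=c$ for every $a$. Hence all $\phi_a$ coincide and equal $c/(1/P+(G-1)/P')$. The zero sum forces $c=0$. So for almost every $p$, all $\phi_k$ vanish. ∎

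*Proof of Proposition 3.4.* Fix a class $k$. Write $h^a=h_k(\cdot,a)$, and let $\mu_y$ be the common rate given $Y=y$. Fix groups $a,b$ and let $c_y=\pi_{ay}/\pi_{by}$. Since $\omega_{ay}=p(a\mid x)p(y\mid x)/\pi_{ay}$, the condition $N_1=0$ gives, for all $y$ and almost all $x$,
$$p(a\mid x)(h^a-\mu_y)=c_y\,p(b\mid x)(h^b-\mu_y).\tag{6}$$
Multiply by $p(y'\mid x)$ and integrate to get $\pi_{ay'}(\mu_{y'}-\mu_y)=c_y\pi_{by'}(\mu_{y'}-\mu_y)$.

Suppose $\mu_y\ne\mu_{y'}$. Then $c_y=c_{y'}$, and subtracting the two instances of (6) gives $p(a\mid x)=c_y\,p(b\mid x)$. This holds for all $a,b$, so $A\perp X$, a contradiction. Hence $\mu_y$ does not depend on $y$. ∎

## C PROOFS FOR SECTION 4

For EOpp, $h_0=1-h_1$. So under both criteria we may treat every class as constrained given $F$.

*Proof of Theorem 4.1.* By construction,
$$e_a(x)\,(h_{f,\nu}(x,a)-\nu)=\pi_a\,m(x)(f(x)-\nu).$$
Integrating against $q_X$ and dividing by $q(a,F)$ gives
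$$\mathbb E_q[h_{f,\nu}\mid a,F]=\nu+\frac{\pi_a}{q(a,F)}\,\mathbb E_q[m(f-\nu)].$$
This proves (1). If proportions are preserved, $\pi_a/q(a,F)$ does not depend on $a$.

For (2), let $q'=q_X\,p_{A,Z\mid X}$. Since $m\sum_a\pi_a\le\sum_ae_a\le1$, each coordinate of $m(f-\nu_f)$ has oscillation at most $1/p(F)$. It has mean zero under $p$, so the first factor of (1) for $q'$ is at most $\varepsilon/p(F)$. Also $|q'(a,F)-\pi_a|\le\varepsilon$ and $q'(a,F)\ge\pi_{\min}/2$, so the second factor is at most $4\varepsilon/\pi_{\min}$.

Next, $D_{\rm TV}(q_{X,A,Z},q')\le\zeta$. Let $t$ be the rate of class $k$ in group $a$ under $q$. The function $((h_f)_k-t)\mathbb 1\{A=a,F\}$ has oscillation at most one and mean zero under $q$. Its mean under $q'$ is thus at most $\zeta$ in absolute value. So each rate differs between $q$ and $q'$ by at most $\zeta/q'(a,F)\le2\zeta/\pi_{\min}$, and (2) follows. ∎

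*Proof of Theorem 4.2.* We use one observation twice. Suppose $\nu\in\Delta(\mathcal Y)$ and $\omega_a(x)(h(x,a)-\nu)$ does not depend on $a$. Let $f(x)=h(x,a^*(x))$, where $a^*(x)$ is the first minimizer of $\omega_a(x)$. The common value is then $m(f-\nu)$, so $h=h_{f,\nu}$.

(i) Let $h\in\mathcal H_2$ have common rate vector $\nu$. Then $g_a=\omega_a(h(\cdot,a)-\nu)$ does not depend on $a$, so $h=h_{f,\nu}$. The identity $\mathbb Eg_a=0$ gives $\nu=\nu_f$. Conversely, $h_f$ has rate vector $\nu_f$ and $g_a=m(f-\nu_f)$ in every group, so it lies in $\mathcal H_2$. Finally,
$$R_p(h_f)=\mathbb E[\theta r^\top f]+\mathbb E[(1-\theta)r]^\top\mathbb E[mf]/\kappa=\mathbb E[\bar r^\top f],$$
which is minimized pointwise.

(ii) Theorem 4.1 gives one direction. For the other, fix $k$ and $a\ne b$, and put $\phi=\omega_ah_k(\cdot,a)-\omega_bh_k(\cdot,b)$. Fairness on $p$ gives $\mathbb E\phi=0$.

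Let $u(X)$ be bounded with $\mathbb E[u\omega_j]=0$ for every group $j$. For small $t$, the shift proportional to $(1+tu)p$ preserves proportions and has signed disparity $\mathbb E[(1+tu)\phi]$. Hence $\mathbb E[u\phi]=0$. A linear functional that vanishes on the common kernel of finitely many others lies in their span. Therefore
$$\phi=\sum_j\lambda_j\omega_j\ \text{ almost surely},\qquad\sum_j\lambda_j=0.\tag{7}$$

Work in a set of full measure on which (7) holds for all $k,a,b$. By hypothesis, each group $j$ has a sequence $x_n^j$ in this set along which $\omega_i/\omega_j\to0$ for all $i\ne j$. Divide (7) by $\omega_j$ and take limits along that sequence. This gives $\lambda_j=0$ for $j\notin\{a,b\}$, and
$$\lim_nh_k(x_n^a,a)=\lambda_a=-\lambda_b=\lim_nh_k(x_n^b,b).$$
So $\nu=\lim_nh(x_n^a,a)$ lies in $\Delta(\mathcal Y)$ and is the same for every $a$. Now (7) says that $\omega_a(h(\cdot,a)-\nu)$ does not depend on $a$, and the observation applies. ∎

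*Proof of Theorem 4.3.* Mixing $h_{f^*}$, with weight $\lambda$, and the best constant classifier multiplies both the gain and every violation by $\lambda$. Together with (2), this gives the lower bound in (i).

For the upper bounds, let $h$ satisfy $W_\varepsilon(h)\le\alpha$ with $\varepsilon\le1/2$. Every feasible classifier does, since $\mathcal B_\varepsilon\subseteq\mathcal Q_{\varepsilon,\zeta}$. Put
$$\mu=\mathbb E[h\mid A=0,F],\qquad\sigma=\max_{a,k}\mathbb E[\,|h_k-\mu_k|\mid a,F],\qquad\Lambda=\max_{a,b}\|\omega_a-\omega_b\|>0.$$
Compare $h$ with the constant classifier $\mu$, and use the lower bound on $p(F\mid X,A)$:
$$\Gamma(h)\le\tfrac12\mathbb E|h-\mu|_1\le C\sigma.\tag{8}$$

(i) Since $\|g_a^k\|=\mathbb E[\,|h_k-\mu_a^k|\mid a,F]$, we have $\sigma\le\max\|g_a^k\|+\alpha$. Every $b$ has some $a$ with $\|\omega_a-\omega_b\|\ge\Lambda/2$, so $\max\|g_a^k\|\le2N_2/\Lambda$. Theorem 3.1 and (8) give
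$$\Gamma(h)\le C\alpha/\varepsilon^2.\tag{9}$$

Now let $h$ be feasible, and let $q$ be an $(X,A,Z)$-shift with $|w-1|\le\zeta$. It has $D_{\rm TV}(p,q)\le\zeta/2$. Its covariate shift is thus at most $\zeta/2\le\varepsilon$, and its concept shift is at most $\zeta$ by the triangle inequality. So $q\in\mathcal Q_{\varepsilon,\zeta}$, and Theorem 3.1 applies with $S=(X,A,Z)$ and radius $\zeta$. For this $S$, the functions $g_a^k$ have the same norms as before but disjoint supports. Hence $\zeta\max\|g_a^k\|\le C\alpha$, and $\zeta\,\Gamma(h)\le C\alpha$. Combining this with (9) proves (i).

For (ii) and (iii), let $\psi_{ab}^k=\omega_a(h_k(\cdot,a)-\mu_k)-\omega_b(h_k(\cdot,b)-\mu_k)$. With $S=X$, Theorem 3.1 gives
$$\|\psi_{ab}^k\|\le N_1+2N_0\le C\alpha/\varepsilon.$$

(ii) Let $\rho_k=\min\{\mu_k,1-\mu_k\}$. If the two values of $h_k$ at $x$ agree, then $|\psi_{ab}^k|\ge\rho_k|\omega_a-\omega_b|$. If they differ, then $|\psi_{ab}^k|\ge\rho_k(\omega_a+\omega_b)$. Hence $\rho_k\Lambda\le C\alpha/\varepsilon$. Since $h_k\in\{0,1\}$,
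$$\mathbb E[\,|h_k-\mu_k|\mid a,F]=\mu_a^k(1-\mu_k)+(1-\mu_a^k)\mu_k\le2\rho_k+\alpha.$$
Now apply (8).

(iii) Here $|\psi_{ab}^k|=|\omega_a-\omega_b|\,|h_k-\mu_k|$. Summing over $k,a,b$ gives $\mathbb E[\operatorname{gap}(X)\,|h-\mu|_1]\le C\alpha/\varepsilon$. Split the expectation in (8) according to whether $\operatorname{gap}(X)<t$. ∎

*Proof of Corollary 4.4.* Fairness follows from Theorem 4.1. For SP, $\mathbb E[\theta\mid X]=\sum_a\pi_am=m$. Since $q$ preserves proportions, $q_{X\mid a}=\omega_aq_X$. The probability of erasure is therefore $1-\mathbb E_q[m]=D_{\rm TV}(q_{X\mid0},q_{X\mid1})$. An erased input is misclassified with probability $1/2$, which gives the upper bound.

For the lower bound we use the argument of Zhao & Gordon (2022). Take $Y=\mathbb 1\{\omega_0(X)>\omega_1(X)\}$. The Bayes error is zero, and the two base rates differ by $D_{\rm TV}(q_{X\mid0},q_{X\mid1})$. Each group's error is at least the distance from its base rate to the common acceptance rate. So the two errors sum to at least this difference. ∎

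## D PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* The output is a classifier, because $M\ge\hat\mu_a$ coordinate-wise and $|\hat\mu_a|_1=1$. Let
$$t=\mathbb E[mf]=\kappa\nu_f,\qquad t_a=\mathbb E[\hat\theta f\mid a,F],\qquad\xi=\max_a|\hat t_a-t_a|_1,\qquad\rho=\xi+\delta/\pi_{\min}.$$
The variances of the coordinates of $\hat t_a$ sum to at most $1/n$, so $\mathbb E\xi\le\sqrt{GK/n}$. Since $\mathbb E[\theta f\mid a,F]=t$, we have $|\hat t_a-t|_1\le\rho$ for every $a$. Consequently,
$$\kappa|\hat\nu-\nu_f|_1\le\big|\kappa-|\hat t_0|_1\big|+|\hat t_0-t|_1\le2\rho,\qquad|\hat\mu_a-\hat\mu_0|_1\le4\rho.$$
The second bound gives $0\le|M|_1-1\le4G\rho$, and so $|\hat h-\tilde h|_1\le8G\rho$ pointwise. Also
$$\tilde h-h_f=(\hat\theta-\theta)(f-\nu_f)+(1-\hat\theta)(\hat\nu-\nu_f).$$
Given the samples, it follows that $\mathbb E_p|\hat h-h_f|_1\le C\rho$. This proves the risk bound. Since $N_1(h_f)=0$, it also gives
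$$N_1(\hat h)=N_1(\hat h-h_f)\le4\,\mathbb E_p|\hat h-h_f|_1/\pi_{\min}\le C\rho.$$

The true rate vector of $\tilde h$ in group $a$ is $\tilde\mu_a=t_a+(1-|t_a|_1)\hat\nu$, and $|\tilde\mu_a-\hat\mu_a|_1\le2\xi$. That of $\hat h$ is $(M+\tilde\mu_a-\hat\mu_a)/|M|_1$. Hence $N_0(\hat h)\le4\xi$. Finally, $N_2\le2$ for every classifier. Apply Theorem 3.1 and take expectations. ∎

*Proof of Theorem 5.2.* Identify a classifier with its acceptance probabilities $h^0,h^1$ in the two groups. With $v(x)=2x_1-1$, its gain is $\Gamma(h)=\mathbb E[v\,h^A]$.

*Upper bound.* Take $f=\mathbb 1\{x_1>1/2\}$. On $\mathcal P$ we have $m\ge1/3$ and $\kappa\le1$. Let primes denote evaluation at an independent copy of $X$. Using $\mathbb E[\theta\mid X]=m$, $\mathbb Ev=0$ and $(v-v')(f-f')\ge0$,
$$\Gamma(h_f)=\mathbb E[vm(f-\nu_f)]=\frac{\mathbb E[mm'(v-v')(f-f')]}{2\kappa}\ge\frac{\operatorname{Cov}(v,f)}9=\frac1{36}.$$

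For a $\beta$-Hölder regression function with binary responses and uniform design, local polynomial regression achieves $\mathbb E\|\hat e-e\|\le Cn^{-\beta/(2\beta+d)}$ uniformly over the Hölder ball (Audibert & Tsybakov, 2007, Theorem 3.2). Fit $\hat e$ on half the sample and clip it to $[1/4,3/4]$. Let $\hat\omega_1$ and $\hat\omega_0$ be $\hat e$ and $1-\hat e$ normalized to integrate to one, and form $\hat m$ and $\hat\theta$ from them. Since
$$\omega_a(\hat\theta-\theta)=(\omega_a-\hat\omega_a)\hat\theta+\hat m-m,$$
we get $\delta\le C\|\hat e-e\|$.

Except with exponentially small probability, the other half contains $\lfloor n/16\rfloor$ points from each group. Run Algorithm 1 on them, or output a constant if they are missing. Theorem 5.1 gives the stated rate, and shows that this learner is useful for large $n$.

We prove the three terms of the lower bound separately, using the methods of Le Cam and Assouad for the last two (Tsybakov, 2009). Fix a useful learner and let $\tau=1/200$.

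*The term $\varepsilon^2$, and restricted learners.* Take $e=(1+tv)/2$ for a small constant $t>0$. Apply (9) with $\alpha=W_\varepsilon(\hat h)$ and take expectations to get $\mathbb EW_\varepsilon\ge c\varepsilon^2$. The proofs of Theorem 4.3(ii) and (iii) also use only $W_\varepsilon\le\alpha$. As $\operatorname{gap}(X)>0$ almost surely, they give $\mathbb EW_\varepsilon\ge c\varepsilon$ for deterministic and for blind outputs.

For the other two terms we use the following fact. If $L,L'\ge0$, $L+L'\ge B$ and $0\le B\le\bar B$, then integrating against the minimum of two laws $P,P'$ gives
$$\mathbb E_PL+\mathbb E_{P'}L'\ge\mathbb E_PB-\bar B\,D_{\rm TV}(P,P').\tag{10}$$

*The term $n^{-1/2}$.* Compare $e=1/2$ with $e'=(1+tv)/2$, where $t=\tau/\sqrt n$. Their sample laws $P,P'$ have KL divergence at most $nt^2$, hence total variation at most $\tau$. The signed source disparities of any $h$ satisfy
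$$D'-D=t\int v(h^0+h^1)=2t\,\Gamma(h),$$
with the gain taken under $e$. Apply (10) with $L=|D|$, $L'=|D'|$ and $B=2t\max\{\Gamma,0\}$. This gives $\mathbb E_P|D|+\mathbb E_{P'}|D'|\ge2t(1/40-\tau)$. Since $W_\varepsilon\ge N_0$, the term follows.

*The term $\varepsilon n^{-\beta/(2\beta+d)}$.* Partition $[0,1]^d$ into $J=j^d$ equal cubes, with $j=\lceil n^{1/(2\beta+d)}\rceil$. Fix a smooth function $\varphi$, compactly supported inside the unit cube, with $\int\varphi=0$, $|\varphi|\le1$ and $\int|\varphi|\ge1-\tau$. Let $\varphi_i$ be its copy on cube $i$, with the same height. For $\sigma\in\{\pm1\}^J$, set
$$\varphi_\sigma=\sum_i\sigma_i\varphi_i,\qquad e^\sigma=\frac{1+t\varphi_\sigma}2,\qquad t=c_0j^{-\beta}.$$
Flipping one sign changes the sample law by KL divergence $O(nt^2/J)=O(c_0^2)$. Choose $c_0\le1/100$ so small that all these distributions lie in $\mathcal P$ and neighboring sample laws are within $\tau$ in total variation.

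Under $e^\sigma$, we have $\omega_1=1+t\varphi_\sigma$ and $\omega_0=1-t\varphi_\sigma$. With $\mu_a$ the acceptance rate of group $a$,
$$g_1-g_0=h^1-h^0-(\mu_1-\mu_0)+t\varphi_\sigma(h^0+h^1-\mu_0-\mu_1).$$
Let $H=h^0+h^1-\int(h^0+h^1)$, which does not depend on $\sigma$ and has $|H|\le2$. Since $|\mu_0+\mu_1-\int(h^0+h^1)|\le t$,
$$L_\sigma:=\int|h^1-h^0+t\varphi_\sigma H|\le N_0+N_1+t^2.\tag{11}$$
Moreover, $\Gamma(h)=\frac12\int vH+\frac t2\int v\varphi_\sigma(h^1-h^0)\le(\|H\|+t)/2$. Usefulness therefore gives $\mathbb E_\sigma\|H\|\ge1/20-t$.

Let $L_{\sigma,i}$ be the part of $L_\sigma$ on cube $i$, and let $B_i=\int|\varphi_iH|\le2/J$. If $\sigma'$ differs from $\sigma$ only at $i$, then $L_{\sigma,i}+L_{\sigma',i}\ge2tB_i$. By (10),
$$\mathbb E_\sigma L_{\sigma,i}+\mathbb E_{\sigma'}L_{\sigma',i}\ge2t\,(\mathbb E_\sigma B_i-2\tau/J).$$
Average over $\sigma$, sum over $i$, and use $\sum_iB_i\ge\|H\|-2\tau$. The average of $\mathbb E_\sigma L_\sigma$ is then at least $t(1/20-t-4\tau)$. By (11), some $\sigma$ has
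$$\mathbb E_\sigma[N_0+N_1]\ge t\,(1/20-2t-4\tau)\ge t/100.$$
Theorem 3.1 gives $W_\varepsilon\ge\varepsilon(N_0+N_1)/145$, and $t\asymp n^{-\beta/(2\beta+d)}$. This proves the last term. ∎
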